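# Two Expectations and a Guarantee: Deciding Mean-Payoff and ω-Regular Trade-offs in Turn-Based Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond worst-case synthesis looks for a strategy that satisfies a guarantee on every play and also has a good expected value. We study it in finite turn-based stochastic games, with two expected values and with randomized strategies of unrestricted memory. Even without a guarantee, decidability of this two-objective problem was known only for special classes, chiefly stopping games.

Suppose that each objective is a mean-payoff or the probability of a parity condition, and that the guarantee combines a parity condition with a strict mean-payoff bound. We prove that the closure of the set of achievable pairs is a computable polygon with at most exponentially many vertices, and that achievability of strict thresholds is in EXPSPACE. The closure is still a polygon for the probabilities of any two prefix-independent Borel conditions, under any prefix-independent Borel guarantee. For two reachability objectives and no guarantee, we also decide non-strict thresholds. This settles the two-objective reachability problem for turn-based stochastic games.

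## 1 Introduction

**Guarantees and expectations.** Bruyère, Filiot, Randour and Raskin [7] introduced *beyond worst-case* (BWC) synthesis. A controller must meet a requirement whatever its environment does, and perform well on average when the environment follows a stochastic model. They proposed several dimensions as a next step, and this was carried out for Markov decision processes (MDPs) [14, 3].

In these works the model covers the whole environment. Often it covers only a part: message losses have known statistics, while the requests of a user do not. The natural setting is then a stochastic game, in which the expectations must hold against every behavior of the unmodeled part.

**What if there are two expectations?** The simplest trade-off in such a game asks for two expected values at once. Chen et al. [13] left its decidability open in 2013, already for two reachability probabilities and no guarantee. Brenguier and Forejt [6] solved it for *stopping* games, which terminate almost surely under all strategies. That assumption excludes the long-run behavior that mean-payoff and parity objectives describe.

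We solve the problem without the stopping assumption, for long-run objectives, and under a sure guarantee. Table 1 gives an overview.

| Two objectives | Previously | This paper |
|---|---|---|
| reachability, stopping games | decidable [6] | strict: EXPSPACE |
| reachability, all games | approximable [1] | strict: EXPSPACE; non-strict: decidable |
| mean-payoff or parity, all games, optional guarantee | no decision procedure known to us | strict: EXPSPACE |

*Table 1. Achievability of thresholds in turn-based stochastic games, with randomized strategies of unrestricted memory.*

**Example.** In the following game, a pair denotes a terminal payoff, and a play that never terminates pays $(0,0)$.

- In state $s$, the adversary may stop with $(1,\frac12)$. If it declines, the controller may stop with $(0,1)$. If both decline, the play moves to $t$ with probability $q$ and otherwise stops with $(0,0)$.
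- State $t$ is the mirror image, with payoffs $(\frac12,1)$ and $(1,0)$, and it leads back to $s$.

If $(\frac12,x)$ is achievable from $t$, with $x\le\frac12$, then a suitable lottery achieves $\big(\frac{q}{4(1-qx)},\frac12\big)$ from $s$. Iteration converges to the least root of $4x(1-qx)=q$, which gives a vertex of the Pareto curve. For $q=\frac12$ this root is $1-\frac{\sqrt3}{2}$. For $q=1$ the vertex is $(\frac12,\frac12)$, and no strategy achieves it, because the controller could never afford to stop. So vertices can be irrational, value iteration need not terminate, and achievable sets need not be closed.

**Contributions.** We prove three results.

1. The least solution of a system of inclusions between downward-closed planar convex sets, built from polygons by averages, intersections and convex hulls, consists of polygons. We bound their number of vertices explicitly (Thm. 2).
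2. For prefix-independent objectives, the Pareto sets of a game are the least solution of inclusions whose constants come from qualitative games (Thm. 3). For the objectives of Table 1, this yields an exponential bound on the number of vertices and the EXPSPACE algorithm (Thm. 1).
3. For two reachability objectives without a guarantee, we decide which boundary points are achievable (Thm. 4).

**Related work.** The closest result is that of Brenguier and Forejt [6], who show that stopping games with two total-reward objectives have finitely many Pareto vertices. To our knowledge, no bound on that number was known. We follow them in passing from polygons to the theory of the reals.

Set-valued fixed-point equations, and strategies that track a promised vector, appear in [13]. Ashok et al. [1] approximate Pareto sets for any number of reachability objectives; Lemma 2 resembles their direction-by-direction treatment of end components. For several mean-payoffs, Chatterjee and Doyen [8] study the probability of a conjunction, and Basset et al. [2] treat expectations in a restricted class of games. Lexicographic objectives [11] and qualitative combinations [19] have also been studied. Thm. 3 is a planar counterpart of the value-class method for one objective [10, 17].

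Sure guarantees have been combined with probabilistic goals in MDPs [7, 14, 4, 3]. In stochastic games, they have been combined with one almost-sure goal [12, 16] and with one quantitative goal for pure finite-memory controllers [24]. The fallback in our proof of Lemma 6 follows the idea of the witness-and-secure strategy of [7].

**Structure of the paper.** Sect. 2 fixes notation and Sect. 3 defines the problem. Sect. 4 treats Pareto sets and strict thresholds. Sect. 5 treats non-strict thresholds for reachability.

## 2 Preliminaries

**Games.** A *game* is a finite directed graph without dead ends. Its set of states $S$ is partitioned into states $S_1$ of the controller $\mathcal P_1$, states $S_2$ of the adversary $\mathcal P_2$, and stochastic states $S_\Delta$. Each $s\in S_\Delta$ carries a rational distribution $\Delta(s,\cdot)$ on its successors. As in [7], edges may have probability zero. Numbers are written in binary.

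**Strategies.** A strategy maps each prefix ending in a state of its player to a distribution on successors. A play is *consistent* with a strategy $\sigma$ of $\mathcal P_1$ if each of its moves from $S_1$ has positive probability under $\sigma$. Its other moves are unconstrained.

Strategies $\sigma,\tau$ and an initial state $s$ define a measure $\mathbb P_s^{\sigma,\tau}$ on plays, with expectation $\mathbb E_s^{\sigma,\tau}$. The *value* of a Borel set $B$ is $\mathrm{val}_s(B)=\sup_\sigma\inf_\tau\mathbb P_s^{\sigma,\tau}(B)$.

**Objectives.** A set of plays, or a function on plays, is *prefix-independent* if it is unaffected by removing a finite prefix. For rational edge weights $w$, the mean-payoff $\mathsf{MP}_w$ is the lower limit of the average weights of prefixes. A *parity condition* assigns priorities to states and requires the largest priority seen infinitely often to be even.

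**Regions.** Vectors are ordered coordinatewise, and ${\downarrow}$ denotes downward closure in $\mathbb R^2$. We write $\mathbf 0=(0,0)$, $\mathbf 1=(1,1)$ and $Y^\square=Y\cap[0,1]^2$.

A *region* is the downward closure of a nonempty compact convex subset of $[0,1]^2$. It is a *polygon* if that subset can be chosen as the convex hull of finitely many points, called *generators*. Regions are closed under arbitrary intersections, convex hulls of finite unions, and Minkowski averages.

For a *direction* $\theta\in[-1,1]$ and a region $Y$, put
$$u(x,y)=x-y,\qquad \ell_\theta(x,y)=x+y+\theta\,u(x,y),\qquad h_Y(\theta)=\max_{z\in Y}\ell_\theta(z).$$
The convex function $h_Y$ determines $Y$. For all but countably many $\theta\in(-1,1)$, the maximizer is unique. We then denote its $u$-coordinate by $u_Y(\theta)$. This equals $h_Y'(\theta)$, so it is nondecreasing in $\theta$.

**Known results.** We use the following facts.

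**Fact 1** ([21, 20]). *Games with a Borel winning set are determined. The value of a Borel set is the supremum of the values of its closed subsets.*

The second statement is usually given for Blackwell games. It transfers because a rational stochastic move can be simulated by adding two simultaneously chosen residues, and the resulting map on plays sends closed sets to closed sets.

**Fact 2** ([18]). *If $B$ is a finite intersection of parity conditions and of conditions $\mathsf{MP}_w>c$ or $\mathsf{MP}_w\ge c$, then $\mathcal P_2$ has a pure memoryless optimal strategy.*

Indeed, such a set is prefix-independent and closed under shuffling. The indicator of its complement is therefore shift-invariant and submixing, which is the hypothesis of [18].

An *end component* of an MDP is a set $C$ of states that is strongly connected and that $\mathcal P_1$ can avoid leaving, ignoring edges of probability zero. A *flow* on $C$ is a distribution on the edges inside $C$ that is conserved at each state and splits according to $\Delta$ at stochastic states.

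**Fact 3** (see [15, 5]). *In an MDP, under any strategy, almost every play has an end component as its set of recurring states, and all limit points of its edge frequencies are flows on that component. Every end component has flows that are positive on all its edges, except those of probability zero. Each such flow is the almost-sure vector of edge frequencies of a memoryless strategy.*

**Fact 4** ([23, 22]). *The first-order theory of the reals has effective quantifier elimination. Sentences with a fixed number of quantifier alternations can be decided in polynomial space.*

## 3 Beyond Worst-Case Synthesis with Two Expectations

An *instance* consists of a game, a prefix-independent Borel set $W$ called the *guarantee*, and a pair $f=(f_1,f_2)$ of prefix-independent Borel functions from plays to $[0,1]$.

**Definition 1.** *A strategy $\sigma$ is* safe *from $s$ if all plays from $s$ consistent with it belong to $W$. It* achieves *$z\in\mathbb R^2$ if it is safe and*
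$$\inf_\tau\mathbb E^{\sigma,\tau}_s(f_i)\ge z_i\qquad(i=1,2).$$
*Let $A_s$ be the set of achievable vectors. Its closure $K_s$ is the* Pareto set*. Given $s$ and $\nu\in\mathbb Q^2$, the* strict problem *asks whether some $z\in A_s$ exceeds $\nu$ in both coordinates. The* non-strict problem *asks whether $\nu\in A_s$.*

An instance is *standard* if:

- each $f_i$ is a mean-payoff, with weights rescaled to $[0,1]$, or the indicator of a parity condition;
- $W$ is the intersection of a parity condition and a condition $\mathsf{MP}_{w_0}>\mu$ with $\mu$ rational, either of which may be trivial.

A product construction covers ω-regular conditions given by deterministic parity automata, including reachability and safety. The mean-payoff problem of [7], with unrestricted memory, is the case where $S_2=\emptyset$ and $f_1=f_2=\mathsf{MP}_{w_0}$.

By prefix-independence, a safe strategy only visits states that have a safe strategy. These states induce a subgame that keeps all edges leaving its states in $S_2\cup S_\Delta$. At other states $A_s$ is empty. **We assume from now on that every state has a safe strategy.** Sect. 4.5 explains how to compute this subgame for standard instances.

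**Lemma 1.**

*(a) $A_s$ is convex and $K_s$ is a region. If $z\in K_s$ and $\varepsilon>0$, then $z-\varepsilon\mathbf 1\in A_s$.*

*(b) For an edge $(s,t)$, we have $A_t\subseteq A_s$ if $s\in S_1$, and $A_s\subseteq A_t$ if $s\in S_2$. For $s\in S_\Delta$, we have $A_s^\square=\sum_t\Delta(s,t)A_t^\square$. The same relations hold for $K$.*

*(c) Let $\sigma$ achieve $z\in[0,1]^2$ from $s$. Each consistent prefix $\rho$ can be given a* promise *$z(\rho)\in A^\square_{\mathsf{Last}(\rho)}$, starting with $z$, as follows. A move of $\mathcal P_2$ leaves the promise unchanged. At any other state, the promise is the average of the next promises. Against every $\tau$, the promises converge almost surely to a limit that is at most $f$.*

*Proof.* (a) By Kuhn's theorem, a lottery between two safe strategies is equivalent to a strategy. A play consistent with that strategy is consistent with one of the two, so it is safe. This gives convexity. Moreover, $A_s$ is downward closed, lies below $\mathbf 1$, and is preserved when negative coordinates are replaced by zero. The other claims follow.

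(c) Let $g_i(\rho)$ be the infimum over $\tau$ of the expectation of $f_i$ under the continuation of $\sigma$ after $\rho$. That continuation is safe, so $g(\rho)\in A_{\mathsf{Last}(\rho)}$.

At a state of $\mathcal P_2$, we have $g(\rho)\le g(\rho t)$ for every successor $t$. At other states, $g(\rho)$ is the average of the $g(\rho t)$, since $\mathcal P_2$ can optimize separately after each $t$. There we set
$$z_i(\rho t)=z_i(\rho)\,g_i(\rho t)/g_i(\rho),$$
or $z_i(\rho t)=0$ if $g_i(\rho)=0$. By induction, $\mathbf 0\le z(\rho)\le g(\rho)$.

Against $\tau$, the promises form a bounded martingale lying below $\mathbb E(f\mid\rho)$. The latter converges to $f$ by Lévy's theorem.

(b) Concatenating strategies gives the inclusions into $A_s$, and (c) gives the inclusions out of $A_s$. Compactness extends them to $K$. ∎

## 4 Pareto Sets and Strict Thresholds

### 4.1 Outline of the approach

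**Where vertices come from.** In an MDP, Pareto vertices correspond to finitely many simple strategies. In a game, the adversary intersects regions, and each crossing of two boundaries creates a vertex. Convex hulls turn the new vertices into new edges, which may cross again along a cycle of the game. We must bound this process.

**Two Markov chains.** We sweep the direction $\theta$ from $-1$ to $1$ and follow the maximizers of all regions together. At a crossing, we select either the region that bounds the intersection on the left or the one that bounds it on the right. This gives two absorbing Markov chains.

Suppose that the same two chains occur in many directions. The first forces the distance that the maximizers still have to travel to decay geometrically. The second forces the same decay, backwards, on the distance already travelled. In the middle of a long sequence, both distances would be less than half of their sum, which is impossible.

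**Long-run behavior.** Infinite plays enter only through qualitative questions. In each of them, $\mathcal P_1$ must either reach a given set of states, or satisfy $W$ and a pair of thresholds on the play itself.

**Theorem 1.**

*(i) For a standard instance of size $\lambda$, each nonempty $K_s$ is a polygon with at most $2^{\mathrm{poly}(\lambda)}$ generators, which are real algebraic and computable. The strict problem for standard instances is in EXPSPACE.*

*(ii) If $W$ is any prefix-independent Borel set and $f_1,f_2$ are indicators of prefix-independent Borel sets, then each nonempty $K_s$ is a polygon with real algebraic generators. Their number is at most exponential in a polynomial of the size of the game.*

### 4.2 Systems of planar convex sets

A *system* has $n$ variables, which range over regions. Each variable $s$ has finitely many *rules* $r$, of two kinds.

- A *mean rule* is $r(X)=\sum_t\beta(t)X_t$, for a distribution $\beta$ on the variables.
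- A *meet rule* is $r(X)=R\cap\bigcap_{t\in T}X_t$, for a fixed polygon $R$ and a possibly empty set $T$ of variables. Its *operands* are $R$ and the $X_t$ with $t\in T$.

Every variable has the constant rule ${\downarrow}\mathbf 0$. A *solution* is a family of regions such that $r(X)\subseteq X_s$ for each rule $r$ of each $s$. By the Knaster–Tarski theorem, there is a least solution $L$, and $L_s$ is the convex hull of the sets $r(L)$ over the rules of $s$.

Let $p$ be the least positive probability in a mean rule, or $1$ if there is none. Let $m$ bound, for each variable, its number of mean rules plus the total number of generators in its meet rules. Put $k=n\lceil p^{-n}\rceil$.

**Theorem 2.** *Each $L_s$ is a polygon with at most $N=\big(2km(n+1)^2\big)^n$ generators.*

Call $\theta\in(-1,1)$ *generic* if each of the regions $L_s$, $r(L)$ and $R$ has a unique maximizer in direction $\theta$. We write $h_s,u_s$ for $h_{L_s},u_{L_s}$.

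Fix a generic $\theta$. A rule $r$ of $s$ is *active* if $h_{r(L)}(\theta)=h_s(\theta)$. In that case $u_{r(L)}(\theta)=u_s(\theta)$. An operand $Z$ of a meet rule $r$ is *tight* if $h_Z(\theta)=h_{r(L)}(\theta)$.

**Lemma 2.** *One can order the variables and select an active rule for each variable $s$ so that:*

- *if it is a mean rule, some variable in its support precedes $s$;*
- *if it is a meet rule, every variable that is a tight operand precedes $s$.*

*Proof.* Build the order greedily, and suppose that this stops with a nonempty set $U$ of variables left. For $s\in U$, every active mean rule then has its support in $U$, and every active meet rule has a tight operand in $U$. In particular, the rule ${\downarrow}\mathbf 0$ is not active.

Let $\gamma>0$ be smaller than all gaps $h_s(\theta)-h_{r(L)}(\theta)$ of inactive rules. Define regions
$$X_s={\downarrow}\{z\in L_s^\square:\ell_\theta(z)\le h_s(\theta)-\gamma\}\quad(s\in U),\qquad X_s=L_s\quad(s\notin U).$$
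Every rule $r$ of every $s$ satisfies $r(X)\subseteq L_s$.

For $s\in U$, we also have $h_{r(X)}(\theta)\le h_s(\theta)-\gamma$. For an inactive rule, this follows from the choice of $\gamma$. For an active mean rule, it follows by averaging. For an active meet rule, it follows from its tight operand in $U$. Thus $X$ is a solution strictly smaller than $L$, a contradiction. ∎

**Lemma 3.** *Let $Y=r(L)$ for a meet rule $r$, and let $a=u_Y(\theta)$. There are operands $Y^+,Y^-$ such that, for every generic $\theta'$,*
$$u_{Y^+}(\theta')\ge a\iff u_Y(\theta')\ge a,\qquad u_{Y^-}(\theta')\le a\iff u_Y(\theta')\le a.$$
*Moreover, if $u_{Y^\pm}(\theta)=a$, then $Y^\pm$ is tight.*

*Proof.* For a region $Z$, let $G_Z(b)=\max\{x+y:(x,y)\in Z,\ x-y=b\}$. This is a finite concave function on $\mathbb R$, and $u_Z(\theta')$ is the unique maximizer of $G_Z(b)+\theta'b$. Hence $u_Z(\theta')\ge a$ exactly when the left derivative of $G_Z$ at $a$ is at least $-\theta'$. Likewise, $u_Z(\theta')\le a$ exactly when the right derivative is at most $-\theta'$.

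Since regions are downward closed, $G_Y$ is the minimum of $G_Z$ over the operands $Z$. Choose $Y^+$ attaining this minimum along a sequence that increases to $a$. Then $G_{Y^+}$ and $G_Y$ have the same value and the same left derivative at $a$. Choose $Y^-$ in the same way on the right. The equivalences follow.

If $u_{Y^\pm}(\theta)=a$, then $h_{Y^\pm}(\theta)=G_Y(a)+\theta a=h_Y(\theta)$. ∎

For each generic $\theta$, select rules by Lemma 2 and operands by Lemma 3. The *type* of $\theta$ records these choices, together with the maximizing generator of the polygon $R$ of each selected meet rule. There are at most $(m(n+1)^2)^n$ types.

A type defines two substochastic $n\times n$ matrices $P^+,P^-$ and two vectors $c^+,c^-$. Row $s$ depends on the rule selected for $s$:

- for a mean rule, it is $\beta$, and $c^\pm_s=0$;
- for a meet rule with $Y^\pm=L_t$, it is the unit vector of $t$, and $c_s^\pm=0$;
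- for a meet rule with $Y^\pm=R$, it is zero, and $c_s^\pm=u_R(\theta)$.

Write $\mathbf u(\theta)=(u_s(\theta))_s$. Lemma 3 with $\theta'=\theta$ gives
$$P^-\mathbf u(\theta)+c^-\ \le\ \mathbf u(\theta)\ \le\ P^+\mathbf u(\theta)+c^+, \tag{1}$$
with equality in the rows of mean rules.

**Lemma 4.** *All row sums of $(P^+)^k$ and $(P^-)^k$ are less than $\frac12$.*

*Proof.* We first show that a zero row is reachable from every variable in the graph of $P^+$. Otherwise there is a bottom strongly connected component $C$ without a zero row.

On $C$, (1) reads $u_s\le\sum_tP^+(s,t)u_t$. All successors of a maximizer of $u_s$ are therefore maximizers, so $u_s$ is constant on $C$. By Lemma 3, each meet row in $C$ points to a tight operand. By Lemma 2, every variable of $C$ then has a successor in $C$ that precedes it. This fails for the first variable of $C$.

The argument for $P^-$ uses a minimizer instead. So the row sums of $(P^\pm)^n$ are at most $1-p^n$, and those of $(P^\pm)^k$ are at most $1/e$. ∎

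**Lemma 5.** *Let $\theta_0<\dots<\theta_{2k}$ be generic directions of the same type. If each sequence $(u_s(\theta_i))_i$ is constant or strictly increasing, then all of them are constant.*

*Proof.* Put $\mathbf u^i=\mathbf u(\theta_i)$. For a strictly increasing coordinate $s$ and $i<2k$, we claim that
$$(P^+\mathbf u^i+c^+)_s\le\mathbf u^{i+1}_s,\qquad \mathbf u^i_s\le(P^-\mathbf u^{i+1}+c^-)_s. \tag{2}$$
For a mean rule, this follows from equality in (1). For a meet rule, the first inequality is Lemma 3 at $\theta_{i+1}$ with $\theta'=\theta_i$. The second is Lemma 3 at $\theta_i$ with $\theta'=\theta_{i+1}$.

Combining (2) with (1) at $\theta_{2k}$ and at $\theta_0$ gives
$$\mathbf u^{2k}-\mathbf u^{i+1}\le P^+(\mathbf u^{2k}-\mathbf u^i),\qquad \mathbf u^i-\mathbf u^0\le P^-(\mathbf u^{i+1}-\mathbf u^0).$$
These inequalities also hold in the constant coordinates, where the left sides vanish and the right sides are nonnegative. Let $D=\mathbf u^{2k}-\mathbf u^0\ge0$. Iterating each inequality $k$ times yields
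$$D=(\mathbf u^{2k}-\mathbf u^k)+(\mathbf u^k-\mathbf u^0)\le(P^+)^kD+(P^-)^kD.$$
By Lemma 4, $D=0$. ∎

*Proof of Theorem 2.* Consider a finite increasing sequence of generic directions of one type, with pairwise distinct vectors $\mathbf u(\theta)$. We show by induction on $j$ that its length is at most $(2k)^j$ if at most $j$ coordinates are non-constant. This is clear if all coordinates are constant.

Otherwise, mark the first direction. Then repeatedly mark the first direction at which every non-constant coordinate has increased since the previous mark. By Lemma 5, there are at most $2k$ marks. They cut the sequence into blocks, each starting at a mark. In each block, one more coordinate is constant, so each block has length at most $(2k)^{j-1}$.

Summing over types, $\mathbf u$ takes at most $N$ values. So at most $N$ points of $L_s$ are maximizers in generic directions. The polygon they generate has support function $h_s$ on a dense subset of $[-1,1]$. By continuity, it equals $L_s$. ∎

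### 4.3 From games to systems

For $T\subseteq S$ and $z\le\mathbf 1$, let $B(T,z)$ be the set of plays that visit $T$ or belong to $W\cap\{f\ge z\}$. Define
$$Q(s,T)=\{z\le\mathbf 1:\ \mathrm{val}_s\big(B(T,z-\varepsilon\mathbf 1)\big)=1\text{ for all }\varepsilon>0\}.$$
This set is closed and equals ${\downarrow}Q(s,T)^\square$. It need not be convex.

**Theorem 3.** *For every instance, $K$ is the least family of regions $X$ such that*
$$\sum_t\Delta(s,t)X_t\subseteq X_s\quad(s\in S_\Delta),\qquad Q(s,T)\cap\bigcap_{t\in T}X_t\subseteq X_s\quad(s\in S,\ T\subseteq S). \tag{3}$$

The next two lemmas prove the theorem.

**Lemma 6 (correctness).** *$K$ satisfies (3).*

*Proof.* The first inclusion follows from Lemma 1(b). For the second, let $z\in Q(s,T)\cap\bigcap_{t\in T}K_t$ and $\varepsilon>0$. By Fact 1, there are a closed set $C\subseteq B(T,z-\varepsilon\mathbf 1)$ and a strategy $\sigma$ with $\mathbb P_s^{\sigma,\tau}(C)\ge1-\varepsilon$ for all $\tau$.

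Let $\mathcal P_1$ follow $\sigma$ until one of two events occurs.

1. A state $t\in T$ is reached. He then switches to a strategy achieving $z-\varepsilon\mathbf 1$ from $t$.
2. Otherwise, the current prefix has no extension in $C$. He then switches to any safe strategy.

A consistent play with a switch belongs to $W$ by prefix-independence. A play without a switch belongs to the closed set $C$ and avoids $T$. It therefore belongs to $W$ and satisfies $f\ge z-\varepsilon\mathbf 1$. So the strategy is safe.

The second event has probability at most $\varepsilon$. Hence the strategy achieves $z-2\varepsilon\mathbf 1$. ∎

**Lemma 7 (completeness).** *If a family of regions $X$ satisfies (3), then $K_s\subseteq X_s$ for all $s$.*

*Proof.* Let $d_s(z)=\min\{c\in\mathbb R:z-c\mathbf 1\in X_s\}$. This function is finite and convex, and $d_s(z+c\mathbf 1)=d_s(z)+c$. From (3), we obtain
$$d_s\Big(\sum_t\Delta(s,t)z_t\Big)\le\sum_t\Delta(s,t)\,d_t(z_t)\qquad(s\in S_\Delta). \tag{4}$$
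We also have $d_s\le d_t$ for every edge $(s,t)$ with $s\in S_1$, because $Q(s,\{t\})={\downarrow}\mathbf 1$.

Let $\delta$ be the maximum of $d_s(z)$ over all $s$ and all $z\in K_s^\square$. Suppose that $\delta>0$. Let $M$ be the compact set of points $z$ at which this maximum is attained for some $s$. Choose $z^*\in M$ of largest Euclidean norm. Then $z^*$ is not a convex combination of other points of $M$.

*Step 1: a set of states with a common tangent.* Put $z^\alpha=z^*+\alpha(1,-1)$. Among the states $t$ with $z^*\in K_t$ and $d_t(z^*)=\delta$, let $U$ consist of those for which $\alpha\mapsto d_t(z^\alpha)$ has the largest right derivative at $0$. Call this derivative $\kappa$.

Define an affine function $\psi$ by $\psi(z^\alpha+c\mathbf 1)=\delta+\kappa\alpha+c$. By convexity, $\psi\le d_t$ for every $t\in U$.

Let $H$ be the convex hull of $\bigcup_{t\in U}K_t^\square$. We claim that $z^*$ is an extreme point of $H$. On each $K_t^\square$ with $t\in U$, we have $\psi\le d_t\le\delta=\psi(z^*)$. So in any convex combination of points of these sets that equals $z^*$, all points of positive weight lie in $M$. They therefore equal $z^*$.

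*Step 2: edges leaving $U$.* Let $s\in U$.

- If $s\in S_\Delta$, write $z^*=\sum_t\Delta(s,t)z_t$ with $z_t\in K_t^\square$. By (4), every $t$ in the support has $d_t(z_t)=\delta$. Hence $z_t\in M$ and $z_t=z^*$. Applying (4) with all $z_t=z^\alpha$ shows that the right derivatives average to at least $\kappa$. So the whole support lies in $U$.
- If $s\in S_1$ and a successor $t$ has $z^*\in K_t$, then $d_s\le d_t$ gives $t\in U$.
- If $s\in S_2$, then every successor $t$ has $z^*\in K_t$, by Lemma 1(b).

Let $T$ be the set of successors of $U\cap S_2$ that lie outside $U$, and fix $s\in U$.

*Step 3: $z^*-\frac\delta4\mathbf 1\in Q(s,T)$.* Choose $\eta>0$ smaller than $\delta/4$, and smaller than the distance from $z^*$ to each $K_t$ that does not contain it.

Let $\sigma$ achieve some $z\in A_s^\square$, and let $\tau$ be arbitrary. Let $Z$ be the promise at the first state outside $U$, or the limit of the promises if the play stays in $U$. By Lemma 1 and Step 2, $Z\in H$ almost surely, and $\mathbb E(Z)=z$.

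The only probability measure on $H$ with barycenter $z^*$ is the point mass at $z^*$. By weak compactness, $\mathbb P(|Z-z^*|\ge\eta)$ therefore tends to zero as $z\to z^*$, uniformly in $\sigma$ and $\tau$.

Suppose that $|Z-z^*|<\eta$. By Step 2 and the choice of $\eta$, almost surely the play either visits $T$ or stays in $U$. In the second case, it belongs to $W$ and satisfies $f\ge Z\ge z^*-\frac\delta4\mathbf 1$. Letting $z\to z^*$ shows that $B(T,z^*-\frac\delta4\mathbf 1)$ has value one from $s$.

*Step 4: contradiction.* For $t\in T$, either $d_t(z^*)<\delta$, or equality holds and the right derivative is less than $\kappa$. So for some small $\alpha\in(0,\delta/4)$,
$$c:=\max\big(\{\delta/2\}\cup\{d_t(z^\alpha):t\in T\}\big)<d_s(z^\alpha).$$
The point $z^\alpha-c\mathbf 1$ lies in every $X_t$ with $t\in T$. It is below $z^*-\frac\delta4\mathbf 1$, so it also lies in $Q(s,T)$. By (3), it lies in $X_s$. This means that $d_s(z^\alpha)\le c$, a contradiction.

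Thus $\delta\le0$, which proves the lemma. ∎

### 4.4 The qualitative sets

**Lemma 8.** *For a standard instance, each $Q(s,T)$ is a union of polygons with exponentially many rational generators in total. This union is computable in exponential time.*

*Proof.* Make the states of $T$ absorbing. Choose their weights and priorities so that a play ending there satisfies $W$ and $f=\mathbf 1$. Then $B(T,z)$ becomes $W\cap\{f\ge z\}$. By Fact 2, its value is the minimum of its values in the MDPs obtained by fixing a pure memoryless strategy $\tau$ of $\mathcal P_2$.

Consider an end component $C$ of such an MDP and a flow $\varphi$ on $C$. If $f_i=\mathsf{MP}_{w_i}$, put $g_i(\varphi)=w_i\cdot\varphi$. If $f_i$ is a parity indicator, let $g_i(\varphi)$ be its value on plays with recurring set $C$.

If $C$ satisfies the parity part of $W$, and some flow on $C$ has $w_0\cdot\varphi>\mu$, define the polygon
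$$R_{\tau,C}={\downarrow}\{g(\varphi):\varphi\text{ is a flow on }C,\ w_0\cdot\varphi\ge\mu\}.$$
Otherwise, let $R_{\tau,C}$ be empty.

We claim that $z\in Q(s,T)$ if and only if, for every $\tau$, player $\mathcal P_1$ can almost surely reach from $s$ the union of the components $C$ with $z\in R_{\tau,C}$.

Suppose that $z\in R_{\tau,C}$ and $\varepsilon>0$. Perturb a witnessing flow into a flow of full support with $w_0\cdot\varphi>\mu$ and $g(\varphi)\ge z-\varepsilon\mathbf 1$. By Fact 3, $\mathcal P_1$ almost surely wins $W\cap\{f\ge z-\varepsilon\mathbf 1\}$ inside $C$. This proves one direction.

Conversely, by Fact 3, almost every play in this winning set has a recurring component $C$ and a limit flow $\varphi$. The averages of $\varphi$ are at least the corresponding lower limits. So $z-\varepsilon\mathbf 1\in R_{\tau,C}$. There are finitely many of these closed sets, so for small $\varepsilon$ this implies $z\in R_{\tau,C}$. Reachability values are attained in finite MDPs, and the claim follows.

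There are exponentially many pairs $(\tau,C)$. Enumerating the vertices of each flow polytope gives exponentially many generators, of polynomial bit size. The boundary lines of all the polygons $R_{\tau,C}$ and of the unit square cut the square into exponentially many relatively open convex cells.

By the claim, membership in $Q(s,T)$ is constant on each cell and can be tested in exponential time. Finally, $Q(s,T)$ is the union of the polygons generated by the closures of the cells that it contains. ∎

### 4.5 Complexity: algorithm and size of the Pareto sets

*Proof of Theorem 1.* For a standard instance, we first compute the states that have a safe strategy. To do so, give the stochastic states to $\mathcal P_2$ and solve the resulting mean-payoff parity game with winning set $W$. This takes at most exponential time [9]. We then restrict the game as in Sect. 3.

In case (i), Lemma 8 writes each $Q(s,T)$ as a finite union of polygons. In case (ii), $Q(s,T)$ is a union of sets ${\downarrow}z$ with $z\in\{0,1\}^2$.

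In both cases, we take one meet rule for each polygon. Then (3) becomes a system with $n=|S|$ variables and with $m$ at most exponential. By Theorems 2 and 3, each $K_s$ is a polygon with at most $N$ generators, where $\log N$ is polynomial in the size of the input.

Introduce real unknowns for $N$ generators of each $X_s$. A point belongs to $X_s$ exactly when it lies below a point of a segment joining two generators. This has a quantifier-free description of size polynomial in $N$. A mean rule requires one membership test for each of at most $N^n$ choices of generators. A meet rule requires a universal quantifier over one point of the plane. So "$X$ is a solution" is a universal formula of exponential size.

The strict problem has a negative answer exactly when some such solution has no point of $X_s$ exceeding $\nu$ in both coordinates. Indeed, $K$ is one of these solutions and is contained in all the others. The condition is an $\exists\forall$ sentence of exponential size, so Fact 4 gives EXPSPACE.

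Being the least solution with $N$ generators is also a first-order property with rational coefficients. Quantifier elimination therefore yields real algebraic generators of $K$, effectively in case (i). ∎

*Remark 1.* No polynomial bound on the number of vertices is possible, even in MDPs. This follows from the familiar tent-map construction.

Suppose that $d=h_{K_a}-h_{K_b}$ sweeps $[-c,c]$ a total of $l$ times. Let $a'$ be a fair lottery between the terminal payoff $\mathbf 0$ and a choice of $\mathcal P_1$ between $a$ and $b$. Let $b'$ lead to $a$, $b$ and the terminal payoff $\frac c8\mathbf 1$ with probabilities $\frac14,\frac14,\frac12$. Then $h_{K_{a'}}-h_{K_{b'}}=\frac{|d|}4-\frac c8$, which sweeps $[-\frac c8,\frac c8]$ a total of $2l$ times. Starting from the terminal payoffs $(1,0)$ and $(0,1)$, after $j$ rounds one of the two polygons has at least $2^{j-1}$ vertices.

## 5 Reachability with Non-Strict Thresholds

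The example of Sect. 1 shows that knowing $K_s$ does not settle the non-strict problem. We now solve that problem for reachability.

**Theorem 4.** *Given a game, a state $s$, two target sets $T_1,T_2$ and $\nu\in\mathbb Q^2$, it is decidable whether $\mathcal P_1$ has a strategy that, against every strategy of $\mathcal P_2$, visits $T_i$ with probability at least $\nu_i$ for $i=1,2$.*

### 5.1 Certificates

Record in the state which targets have been visited. This gives a standard instance with trivial guarantee, so the polygons $K_s$ are computable. Let $E$ be their total number of edges, counting the boundary half-lines as edges.

A state is *simple* if it records a visit to a target, or if one of the two objectives has value zero there. At a simple state, at most one objective remains to be optimized. Reachability games have optimal strategies, so $A_s=K_s$ there.

A pair $(s,z)$ with $z\in K_s^\square$ is *easy* if $s$ is simple or $z$ is in the interior of $K_s$. Easy pairs are achievable, by Lemma 1(a). The pair $(s,\mathbf 0)$ is always easy: at a non-simple state, mixing two optimal strategies achieves a strictly positive vector.

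A *candidate* is a family of convex sets $C_s\subseteq K_s^\square$ that contains all easy pairs and in which every non-easy pair $(s,z)$ satisfies the following.

- If $s\in S_2$, then $z\in C_t$ for every successor $t$.
- Otherwise, $(s,z)$ has a *split*. This is an expression $z=\sum_t\beta(t)z_t$ with $z_t\in C_t$, where $\beta$ is a distribution on the successors of $s$, equal to $\Delta(s,\cdot)$ if $s\in S_\Delta$.

By Lemma 1, $A^\square$ is a candidate. A candidate is determined by one interval on each edge, hence by finitely many real parameters and bits.

For a given candidate, define functions $v_j$ on its pairs. On easy pairs, $v_j=1$. On other pairs, $v_0=0$ and
$$v_{j+1}(s,z)=\begin{cases}\min_t v_j(t,z)&\text{if }s\in S_2,\\[2pt] \sup_{\text{splits}}\sum_t\beta(t)\,v_j(t,z_t)&\text{otherwise,}\end{cases}$$
where the minimum ranges over the successors of $s$. These functions are nondecreasing in $j$.

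**Lemma 9 (correctness).** *If a candidate satisfies $\inf v_j>0$ for some $j$, then $C_s\subseteq A_s$ for all $s$.*

*Proof.* Let $\varepsilon=\inf v_j$. Starting from $z\in C_s$, player $\mathcal P_1$ maintains a vector in the candidate and plays according to splits. Nearly optimal splits reach an easy pair within $j$ steps with probability at least $\varepsilon/2$, whatever $\mathcal P_2$ does.

By repeating this, he reaches an easy pair almost surely. He then switches to a strategy that achieves its vector. The vectors form a bounded martingale, so the expected payoff is at least $z$. ∎

### 5.2 Completeness and decidability

**Lemma 10 (completeness).** *The candidate $A^\square$ satisfies $\inf v_{3E}>0$.*

*Proof.* We first show by induction on $j$ that $v_j(s,\cdot)$ is concave. This is clear at simple states. At other states, consider a segment in $A_s^\square$. Either its inner points are interior to $K_s$, where $v_j=1$, or it lies in the boundary, where the recursion applies. A minimum of concave functions is concave. Two splits can be mixed by merging the vectors assigned to each successor, which does not decrease the value, by the induction hypothesis.

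For each edge of each $K_s$, let $I$ be its intersection with $A_s^\square$. If $I$ is nonempty, consider three assertions: $v_j$ vanishes on all of $I$, it vanishes at the left end, and it vanishes at the right end. At an end that does not belong to $I$, we use the limit of $v_j$.

These at most $3E$ assertions can only change from true to false as $j$ grows. So for some $j\le3E$, they have the same truth values for $j$ and $j+1$. We show that all of them are false. By concavity, this gives $\inf v_{3E}\ge\inf v_j>0$.

*Step 1: $v_j$ has no zeros.* A nonnegative concave function with a zero inside an interval vanishes on the whole interval. So the assertions determine the zeros, and $v_j$ and $v_{j+1}$ have the same zeros.

Suppose that $(s,z)$ is a zero, and follow the promises of a strategy achieving $z$. At a zero, $\mathcal P_2$ can move to another zero, and every split leads only to zeros. Thus $\mathcal P_2$ can almost surely avoid all simple states, and hence both targets. This forces $z=\mathbf 0$. But $(s,\mathbf 0)$ is easy, a contradiction.

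*Step 2: $v_j$ does not tend to zero at a missing end.* Suppose that it does, on an edge with direction $\theta\in[-1,1]$. By symmetry, assume that this is the right end, meaning the one with larger $u$. For every state $t$, put
$$J_t=\{z\in A_t^\square:\ell_\theta(z)=h_{K_t}(\theta)\},\qquad b_t=\sup u(J_t)\ \text{ if }J_t\ne\emptyset.$$
Let $U$ be the set of states $t$ such that $J_t$ is nonempty, its right end is missing, and $v_j(t,\cdot)$ tends to zero there. By the choice of $j$, the function $v_{j+1}(t,\cdot)$ also tends to zero there. The set $U$ is nonempty and contains no simple state. Let $s\in U$.

- Suppose that $s\in S_2$. For some successor $t$, the function $v_j(t,\cdot)$ tends to zero at the right end of $J_s$. A nondegenerate part of $J_s$ then lies in the boundary of $K_t$, so $J_s\subseteq J_t$. If the right end of $J_s$ belonged to $J_t$, concavity and Step 1 would make the limit positive. Hence $t\in U$ and $b_t=b_s$.
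- Suppose that $s\in S_\Delta$. Summing over the support, we have $J_s=\sum_t\Delta(s,t)J_t$ and $b_s=\sum_t\Delta(s,t)b_t$. Let each $z_t\in J_t$ tend to the right end of $J_t$, and keep it at that end if the end belongs to $J_t$. These splits show that every $v_j(t,z_t)$ tends to zero. By Step 1, all these ends are missing, so the support lies in $U$.
- Suppose that $s\in S_1$. A split of a point of $J_s$ uses only vectors $z_t$ with $z_t\in J_t\subseteq J_s$. If such a successor has $b_t=b_s$, then $v_j(t,\cdot)\le v_{j+1}(s,\cdot)$ on $J_t$ gives $t\in U$.

Let $\gamma>0$ be smaller than every positive difference between the numbers $b_t$. Take $s\in U$ and $z\in J_s$, and follow the promises of a strategy achieving $z$. Let $\mathcal P_2$ use the successors found above. Stop when $\mathcal P_1$ moves to a state with smaller $b$.

Until then, the current state $t$ is in $U$ and the promise $z'$ is in $J_t$. The quantity $b_t-u(z')$ is a nonnegative martingale. At the stopping move, we compute it with the old value of $b$, so that it is at least $\gamma$. The probability of stopping is therefore at most $(b_s-u(z))/\gamma$.

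A play that is never stopped visits no target. Consequently,
$$\mathbf 0\le z\le\frac{b_s-u(z)}{\gamma}\,\mathbf 1.$$
Letting $z$ tend to the right end of $J_s$ shows that this end is $\mathbf 0$. It is then achievable and belongs to $J_s$, which contradicts $s\in U$. ∎

*Proof of Theorem 4.* We may assume that $\nu\in[0,1]^2$. By Lemmas 9 and 10, $\nu\in A_s$ if and only if some candidate satisfies $\nu\in C_s$ and $\inf v_{3E}>0$. Candidates have finitely many parameters, and $v_{3E}$ is first-order definable from them. So this condition is a sentence about the reals with computable algebraic coefficients. It is decidable by Fact 4. ∎

## 6 Conclusion

In a finite turn-based stochastic game, the trade-off between two expected mean-payoffs or parity probabilities has a finite, computable description. This remains true under a sure guarantee made of a parity condition and a strict mean-payoff bound. Strict thresholds are decidable in exponential space. Non-strict thresholds are decidable for two reachability objectives without a guarantee.

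Several questions are not settled here. We have no matching complexity lower bound. We do not treat non-strict thresholds for mean-payoff or parity objectives, nor the finite-memory restriction of [7]. Finally, Lemma 3 uses the fact that a boundary point of a planar region has only a left and a right side, so our proof does not apply to three or more expectations.

## References

1. P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, T. Winkler. Approximating values of generalized-reachability stochastic games. LICS 2020.
2. N. Basset, M. Kwiatkowska, C. Wiltsche. Compositional strategy synthesis for stochastic games with multiple objectives. *Information and Computation* 261, 2018.
3. R. Berthon, J.-P. Katoen, T. Winkler. Markov decision processes with sure parity and multiple reachability objectives. RP 2024.
4. R. Berthon, M. Randour, J.-F. Raskin. Threshold constraints with guarantees for parity objectives in Markov decision processes. ICALP 2017.
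5. T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science* 10(1), 2014.
6. R. Brenguier, V. Forejt. Decidability results for multi-objective stochastic games. ATVA 2016.
7. V. Bruyère, E. Filiot, M. Randour, J.-F. Raskin. Meet your expectations with guarantees: beyond worst-case synthesis in quantitative games. STACS 2014; arXiv:1309.5439.
8. K. Chatterjee, L. Doyen. Perfect-information stochastic games with generalized mean-payoff objectives. LICS 2016.
9. K. Chatterjee, T. A. Henzinger, M. Jurdziński. Mean-payoff parity games. LICS 2005.
10. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.
11. K. Chatterjee, J.-P. Katoen, M. Weininger, T. Winkler. Stochastic games with lexicographic reachability-safety objectives. CAV 2020.
12. K. Chatterjee, N. Piterman. Combinations of qualitative winning for stochastic parity games. CONCUR 2019.
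13. T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS 2013.
14. L. Clemente, J.-F. Raskin. Multidimensional beyond worst-case and almost-sure problems for mean-payoff objectives. LICS 2015.
15. L. de Alfaro. *Formal verification of probabilistic systems*. PhD thesis, Stanford University, 1997.
16. L. Doyen, S. Guha. Algorithm and strategy construction for sure-almost-sure stochastic parity games. arXiv:2601.03381, 2026.
17. H. Gimbert, F. Horn. Solving simple stochastic tail games. SODA 2010.
18. H. Gimbert, E. Kelmendi. Submixing and shift-invariant stochastic games. *International Journal of Game Theory* 52, 2023.
19. M. Graf, A. Lin, R. Majumdar. Solving qualitative multi-objective stochastic games. arXiv:2602.12927, 2026.
20. A. Maitra, W. Sudderth. Finitely additive stochastic games with Borel measurable payoffs. *International Journal of Game Theory* 27, 1998.
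21. D. A. Martin. The determinacy of Blackwell games. *Journal of Symbolic Logic* 63(4), 1998.
22. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation* 13, 1992.
23. A. Tarski. *A decision method for elementary algebra and geometry*. University of California Press, 1951.
24. T. Yamauchi, K. Tei. Attaining optimal values under sure constraints. arXiv:2611.09244, 2026.
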